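# Krylov iteration counts for the domain integral equation at high frequency: general upper bounds and sharp bounds for the dielectric cylinder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain integral operator of electromagnetic scattering is cheap to apply, but large objects require many iterations. Let $k$ be the size parameter and $Q$ the norm of the inverse operator. For every passive object in dimension $d=2,3$ with a bounded contrast of constant phase, we show that $n\le k^d$ steps of GMRES reduce the residual by a factor $C\exp(-cn^2/(k^dQ))$.

We prove matching lower bounds for a transverse electric plane wave on a homogeneous circular cylinder that either has losses of order $1/k$ or is lossless with permittivity below one. The Krylov space contains an approximation with a fixed small error exactly when its dimension reaches the order $k^{3/2}$. Deflating the $r\le ck^2$ largest eigenvalues changes this order to $\min\{k^{3/2},k^3/r\}$. The lower bounds also hold for lossless cylinders with permittivity above one.

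For cylinders with sufficiently small losses, the regularizer of Zouros and Budko obstructs convergence: no Krylov method for the regularized equation, even with its large eigenvalues deflated, brings the error below the order $1/(k\log^2k)$ in $k^2/\log^3k$ steps. These results concern the undiscretized equation in exact arithmetic.

**Key words.** Domain integral equation, TE scattering, GMRES, high frequency, deflation, regularizer

**AMS subject classifications.** 78A45, 65F10, 65F08, 45E10

## 1. Introduction

Scattering by a penetrable object is often computed from the domain integral equation, because one application of its operator costs only a few FFTs. The total cost is then decided by the number of Krylov iterations. This number grows quickly with the size parameter $k$, the product of the wavenumber and the radius of the object. Growth like $k^3$ has been reported for ice prisms [10].

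Explanations have been sought in the spectrum. Budko and Samokhin [3] described the essential spectrum, and Sifuentes [17] traced the stagnation of GMRES in the scalar problem to the largest eigenvalues. For the transverse electric (TE) problem, Zouros and Budko [19] multiplied the equation by the operator of the reciprocal permittivity and then deflated the largest eigenvalues. On objects up to four wavelengths across they observed a speed-up that increased with size.

Three questions remain. How does the iteration count grow with $k$? How much can deflation save? Does the regularizer keep helping as the object grows? For boundary integral equations there are $k$-explicit upper bounds, whose sharpness is examined numerically [7, 12]. For the domain integral equation we know of no such bound, upper or lower.

Our first result concerns passive objects with a bounded contrast of constant phase. GMRES reaches a fixed tolerance in $O((k^dQ)^{1/2})$ steps, provided that this number does not exceed $k^d$ (Theorem 4.1). This is the geometric mean of the number of propagating modes and the quality factor $Q$. The theorem gives a larger exponent when the phase varies. For lossless objects with permittivity at least one and plane wave incidence, we also prove a residual bound that does not involve $Q$ (Theorem 4.2).

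We then answer all three questions for a TE plane wave on a circular cylinder whose permittivity has a positive real part and an imaginary part $a/k$, $a\ge0$.

* Every Krylov method needs order $k^{3/2}$ steps to reach a fixed small error (Theorem 4.5).
* After deflation of the $r\le ck^2$ largest eigenvalues, it needs order $\min\{k^{3/2},k^3/r\}$ steps (Theorem 5.1).
* If $a$ is small, the regularized equation needs at least $k^2/\log^3k$ steps to reach the error $k^{-2}$, with or without deflation (Theorem 5.2).

If $a>0$, or if the permittivity is below one, the first two bounds are attained by the best approximation, and by GMRES up to a logarithm. In these cases plain GMRES reaches the error $k^{-2}$ in $O(k^{3/2}\log^{1/2}k)$ steps, so the regularizer eventually does harm.

The upper bounds treat the resolvent as a meromorphic function, following Nevanlinna [15], and combine this with passivity. The balance between outliers and bulk is familiar from [2, 4]. The lower bounds rest on a sampling inequality for polynomials, in the spirit of [5], at the complex eigenvalues of the cylinder. We do not prove sharpness in three dimensions or for a varying phase.

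## 2. Domain integral equation

Let a nonmagnetic object with contrast $\chi=\varepsilon-1$ occupy the set $D=\{\chi\ne0\}$ in the unit ball of $\mathbb R^d$, and let $k\ge2$. Let $g$ be the outgoing fundamental solution of $-\Delta-k^2$. The electric field solves

$$Au=b,\qquad A=I-K,\qquad K=G\chi,\qquad Gv=(k^2+\nabla\operatorname{div})(g*v)|_D.$$

For $d=2$ this is the electric part of the TE system of [19]. The operator $G$ is symmetric for the bilinear form $\int v\cdot w$. In the $L^2$ inner product,

$$\operatorname{Im}(Gv,v)=c_dk^d\int_{|\theta|=1}|(I-\theta\theta^T)\hat v(k\theta)|^2\,d\theta\ge0.\tag{2.1}$$

We assume that $|\chi|\le X$ and

$$0\le\alpha_1\le\arg\chi\le\alpha_2\le\pi,\qquad \alpha_2-\alpha_1<\pi,\qquad \gamma:=\frac{\pi}{\pi-\alpha_2+\alpha_1}.$$

Constant phase means $\gamma=1$. All test objects of [19] satisfy these assumptions.

The inner product $\langle\cdot,\cdot\rangle$, the norm and GMRES refer to $L^2(D,|\chi|dx)^d$. For a homogeneous object this is the usual norm up to a factor. When $A$ is invertible, put $Q=\max\{1,\|A^{-1}\|\}$. Positive constants $c,C$ depend only on $d,X,\gamma$.

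Write $\mathcal K_n(A,b)=\operatorname{span}\{b,\dots,A^{n-1}b\}$. The GMRES iterate $u_n$ minimizes the residual over this space. Restarted GMRES, Bi-CGSTAB and IDR, started at zero, also produce iterates in these spaces.

By *the cylinder* we mean the case $d=2$ with $D$ the unit disc and

$$\varepsilon=\varepsilon_0+ia/k,\qquad b=k^{-1}\operatorname{rot}e^{ikx_1},\qquad \operatorname{rot}=(\partial_2,-\partial_1).$$

Here $\varepsilon_0>0$, $\varepsilon_0\ne1$ and $a\ge0$ are fixed, and $A$ is invertible [6]. We call the cylinder *non-resonant* if $a>0$ or $\varepsilon_0<1$. In statements about the cylinder, constants may depend on $\varepsilon_0$ and $a$, and $k$ is sufficiently large.

We write $B(z,w)$ for a closed disc in $\mathbb C$ and use the following form of Cartan's estimate [11, Ch. I, Theorem 11 and its proof].

**Lemma 2.1.** *Let $F$ be holomorphic on $B(z_0,6w)$, with $F(z_0)\ne0$ and $|F|\le e^E|F(z_0)|$. For $0<\delta<1/2$,*

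$$|F|\ge e^{-CE\log(1/\delta)}|F(z_0)|$$

*on $B(z_0,w)$, outside at most $CE$ discs whose radii sum to at most $\delta w$.*

## 3. Operator, symbol, and resolvent

We study $(I-zK)^{-1}$, the solution operator for the contrast $z\chi$. The first lemma expresses passivity.

**Lemma 3.1.**

(i) *If $\sin(\arg z+\arg\chi)\ge s>0$ on $D$, then $\|(I-zK)^{-1}\|\le1/s$.*

(ii) *If $\operatorname{Im}\chi\ge\eta|\chi|$ with $\eta\ge k^{-d}$, and $b$ is a plane wave of unit amplitude, then $\|u\|\le C(k\eta)^{-1/2}$.*

(iii) *For a non-resonant cylinder, $Q\le Ck$ and $\|u\|\le C$.*

*Proof.* (i) Put $U=\chi/|\chi|$. The operator $I-zK$ is unitarily equivalent to

$$(z^{-1}\bar U-|\chi|^{1/2}G|\chi|^{1/2})\,zU$$

on $L^2(D)^d$. By (2.1), the first factor has imaginary part at most $-s/|z|$. It is therefore invertible, with an inverse of norm at most $|z|/s$.

(ii) Testing the equation with $v=\chi u$ gives

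$$\eta\|u\|^2+\operatorname{Im}(Gv,v)\le|(b,v)|.$$

By Taylor's formula, $(I-\theta\theta^T)\hat v(k\theta)$ is uniformly within $Ce^{-k}\|u\|$ of a polynomial in $\theta$ of degree $Ck$. Such polynomials satisfy $\|\cdot\|_\infty^2\le Ck^{d-1}\|\cdot\|_2^2$ on the sphere. Hence (2.1) gives

$$|(b,v)|\le Ck^{-1/2}(\operatorname{Im}(Gv,v))^{1/2}+Ce^{-k}\|u\|,$$

and the claim follows.

(iii) For $a>0$ use (i) and (ii). Let $a=0$, $\varepsilon_0<1$ and $Av=f$. Define $w=G\chi v$ on all of $\mathbb R^2$ and put $H=\operatorname{curl}w$. Then $H$ is outgoing and

$$\varepsilon w=k^{-2}\operatorname{rot}H-\chi f,\qquad -\operatorname{div}(\varepsilon^{-1}\nabla H)-k^2H=k^2\operatorname{curl}(\varepsilon^{-1}\chi f).$$

By [13, Theorem 3.1], the outgoing solution of the last equation with a source $\psi\in L^2(|x|<2)$ has a gradient of norm at most $C\|\psi\|$ in $|x|<2$. Duality gives $\|H\|_{L^2(|x|<2)}\le Ck^2\|f\|$. Caccioppoli's inequality then gives $\|\nabla H\|_{L^2(D)}\le Ck^3\|f\|$. Since $v=f+w$ in $D$, we obtain $Q\le Ck$.

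Finally, let $u_1$ be the solution for the contrast $\chi_1=\chi+i/k$. It is bounded by (ii), and

$$u_1-u=\frac{i}{k\chi_1}A^{-1}(u_1-b).\qquad\square$$

Next we count the large values of the symbol.

**Lemma 3.2.** *We have $\|K\|\le Ck$. There is $\rho_0>0$ such that for $0<\rho\le\rho_0$ there is a holomorphic function $\Delta$ on $B(0,6\rho)$ with the following properties. Its zeros are the reciprocal eigenvalues of $K$, with algebraic multiplicity. The product $\Delta(z)(I-zK)^{-1}$ is holomorphic, and*

$$\Delta(0)=1,\qquad |\Delta(z)|\le e^N,\qquad \|\Delta(z)(I-zK)^{-1}\|\le2e^N.$$

*Here $N\le Ck^d\rho$, and $N=0$ if $\rho\le c/k$. For the cylinder, the same holds on each angular mode with $N\le Ck\rho$.*

*Proof.* We use Vainikko's periodization [18]. Let $\psi$ be a smooth radial cutoff, equal to one for $|x|\le2$ and supported in $|x|<3$. Let $\hat g$ be the Fourier transform of $\psi g$. Then $G$ is a compression of the multiplier

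$$\hat G(\xi)=(k^2-\xi\xi^T)\hat g(\xi),\qquad\xi\in\mathbb Z^d,$$

on the torus of period $2\pi$.

We have $|g|\le Ck^{(d-3)/2}|x|^{-(d-1)/2}$, and the spherical mean of $e^{i\xi\cdot x}$ is $O((|\xi||x|)^{-(d-1)/2})$. Hence $|\hat g|\le C/k$ for $|\xi|\ge k/2$.

Moreover, $(|\xi|^2-k^2)\hat g=1+\hat f$, where $f$ is supported in $2\le|x|\le3$. It equals $k^{(d-1)/2}e^{ik|x|}$ times a radial function with uniformly bounded derivatives. Thus $\hat f=O(1)$, by the same argument for $|\xi|\ge k/2$ and by nonstationary phase otherwise. Consequently

$$(k^2+|\xi|^2)|\hat g(\xi)|\le C\Big(1+\frac{k}{1+||\xi|-k|}\Big).\tag{3.1}$$

In particular $\|K\|\le Ck$.

Split $K=K_0+K_1$, where $K_1$ comes from the frequencies with $\|\hat G(\xi)\|>1/(12X\rho)$. Then $\|zK_0\|\le1/2$ on $B(0,6\rho)$. For small $\rho_0$, the frequencies of $K_1$ satisfy $1+||\xi|-k|\le Ck\rho$, so there are none if $\rho\le c/k$.

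Put $T=z(I-zK_0)^{-1}K_1$ and $\Delta=\det(I-T)$, so that $I-zK=(I-zK_0)(I-T)$. Both $|\Delta|$ and $\|\Delta(I-T)^{-1}\|$ are at most $\prod_j(1+s_j(T))$, where $s_j$ are the singular values [9, Chs. IV, V].

For $1\le t\le k$ there are $O(k^{d-1}t)$ lattice points with $||\xi|-k|\le t$. Summing over dyadic $t\le Ck\rho$ gives

$$\sum_j\log(1+s_j(T))\le C\sum_tk^{d-1}t\log(1+Ck\rho/t)\le Ck^d\rho.$$

For the cylinder, write $G=-I+\operatorname{rot}\,g*\operatorname{curl}$. As a function of $|\xi|$, $\hat g$ is the cosine transform of an integrable function supported in $[-3,3]$. Let $(\kappa_j^2,\phi_j)$ be the Dirichlet eigenpairs of the disc of radius 5. By finite speed of propagation, $G+I$ is a compression of the operator with eigenvalues $\kappa_j^2\hat g(\kappa_j)$ on the orthonormal fields $\kappa_j^{-1}\operatorname{rot}\phi_j$.

In one angular mode the $\kappa_j$ are rescaled zeros of a Bessel function, so $O(t)$ of them lie within $t\ge1$ of $k$. The preceding argument applies with $k^{d-1}$ replaced by 1. $\square$

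The last lemma carries smallness from a small circle to the physical value $z=1$.

**Lemma 3.3.** *Let $A$ be invertible, let $\|v\|=\|y\|=1$, and put*

$$F(z)=z\langle A(I-zK)^{-1}v,y\rangle=\langle v,y\rangle+(z-1)\langle(I-zK)^{-1}v,y\rangle.\tag{3.2}$$

*If $|F|\le Ce^{-n}$ on a circle $|z|=\rho\le1/4$, then $|\langle v,y\rangle|\le C\exp(-cn\rho^\gamma/Q)$.*

*Proof.* The variable $\zeta=-(ze^{i\alpha_1})^{-\gamma}$ maps the sector $-\alpha_1<\arg z<\pi-\alpha_2$ onto the upper half-plane. Let $\zeta_*$ be the image of $z=1$, so that $|\zeta_*|=1$ and $\operatorname{Im}\zeta_*\ge0$. Lemma 3.1(i) gives

$$\|(I-zK)^{-1}\|\le\gamma|\zeta|/\operatorname{Im}\zeta.$$

In particular $\operatorname{Im}\zeta_*\le\gamma/Q$.

Put $\eta=c_1/Q$ with $c_1$ small, and $L=\rho^{-\gamma}$. Since $|z-1||\zeta|\le C|\zeta-\zeta_*|$, we have $|F|\le C|\zeta-\bar\zeta_*|/\eta$ for $\operatorname{Im}\zeta\ge\eta$. Hence

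$$\log\Big|\frac{\eta F}{\zeta-\bar\zeta_*}\Big|\le C-\frac nL(\operatorname{Im}\zeta-\eta)$$

holds on the boundary of the domain $\{\operatorname{Im}\zeta>\eta,\ |\zeta|<L\}$. By the maximum principle it holds inside. Thus $|F|\le Ce^{-n\eta/L}$ on $B(\zeta_*+3i\eta,\eta)$.

On the other hand, $I-zK=z(A+(z^{-1}-1)I)$. Therefore $F$ is holomorphic with $|F|\le2$ where $|1-z^{-1}|\le1/(2Q)$. For small $c_1$ this includes $|\zeta-\zeta_*|\le8\eta$.

Apply the three circles theorem with centre $\zeta_*+3i\eta$ and radii $\eta,3\eta,5\eta$. It bounds $F(1)=\langle v,y\rangle$ as claimed. $\square$

## 4. GMRES convergence and eigenvalues

### 4.1. Upper bounds

**Theorem 4.1.** *Under the assumptions of Section 2, let $A$ be invertible. For every $v$ and $1\le n\le k^d$,*

$$\min_{\deg p\le n,\ p(0)=1}\|p(A)v\|\le C\exp\Big(-\frac{cn}{Q}\max\Big\{\frac1k,\frac n{k^d}\Big\}^{\gamma}\Big)\|v\|.$$

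For $v=b$ the left side is the GMRES residual. For $v=u$ it is the distance from $u$ to $\mathcal K_n(A,b)$.

*Proof.* Let $\|v\|=1$. The minimum equals the supremum of $|\langle v,y\rangle|$ over unit vectors $y\perp A\mathcal K_n(A,v)$. For such $y$, the function (3.2) vanishes to order at least $n$ at zero.

Apply Lemma 3.2 with $\rho=c_2\max\{1/k,n/k^d\}$. For small $c_2$ we have $N\le Cc_2n$. The Schwarz lemma gives $|\Delta F|\le Ce^N6^{-n}$ on $B(0,\rho)$.

By Lemma 2.1 with $\delta=1/8$, there is a circle about zero, with radius in $[\rho/2,\rho]$, on which $|\Delta|\ge e^{-CN}$. On that circle $|F|\le Ce^{-n}$ if $c_2$ is small. Lemma 3.3 completes the proof. $\square$

The proof also applies to a Galerkin discretization by functions constant on cells where $\chi$ is constant. Compression preserves the sign in (2.1) and does not increase singular values. In that case $Q$ is the norm of the discrete inverse.

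Internal reflection can make $Q$ very large for a lossless dielectric. For plane waves we can avoid $Q$, because scaling the contrast does not change the Krylov space. This invariance is used computationally in [1].

**Theorem 4.2.** *Let $0\le\chi\le X$, and let $b$ be a plane wave of unit amplitude. For large $k$ and $k^{d/2}\log k\le n\le k^d$,*

$$\|b-Au_n\|\le C\,k^{(d-1)/2}(\log k)^{1/2}/n.$$

*Proof.* Put $z=1+i\eta$ with $\eta=Mk^dn^{-2}\log k$, where $M$ is a large constant. Let $u_z=(I-zK)^{-1}b$. Lemma 3.1 gives $\|(I-zK)^{-1}\|\le2/\eta$ and $\|u_z\|\le C(k\eta)^{-1/2}$.

Theorem 4.1 for the contrast $z\chi$ yields $\tilde u\in\mathcal K_n(A,b)$ with $\|u_z-\tilde u\|\le Ck^{-cM}\|u_z\|$. Since $b-zAu_z=(1-z)u_z$ and $\|A\|\le Ck$,

$$\|b-A(z\tilde u)\|\le(\eta+Ck^{1-cM})\|u_z\|\le C(\eta/k)^{1/2}.\qquad\square$$

### 4.2. Eigenvalues of the cylinder

From now on we consider the cylinder. Put

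$$\lambda_*=1/\chi,\qquad \lambda_0=1/(\varepsilon_0-1),\qquad \tau=(\log k)^{-2}.$$

Then $|\lambda_*-\lambda_0|\le Ca/k$.

**Lemma 4.3.** *There is a family $\Lambda$ of eigenvalues of $G$, listed with repetition, with $|\lambda|\ge c$ and with independent eigenfunctions $e_\lambda$. For some $C_0\ge4$ and every sufficiently small fixed $h>0$, it has the following properties.*

(a) *For real $x$, the disc $B(x,w)$ contains at least $ck^2w/x^2$ points of $\Lambda$ in each of these cases:*

* $|x-\lambda_0|\le2h$ *and* $C_0/k\le w\le h$;
* $C_0\le|x|\le k^{4/5}$ *and* $C_0x^2(\log k)/k\le w\le|x|/C_0$.

(b) *A disc of radius $t$ contains at most $C(1+k^2t/s^2)$ points of $\Lambda$ of modulus at least $s$.*

(c) *For each $\lambda_1\in\{\lambda_0,-1-\lambda_0\}$ there are constants $0<y_1<y_2$ such that every disc of radius $\tau/k$ centred in the band*

$$|\operatorname{Re}\lambda-\lambda_1|\le h,\qquad y_1\le k\operatorname{Im}\lambda\le y_2$$

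*contains at least $c\tau^2k$ points of $\Lambda$.*

(d) *We have $|\int b\cdot e_\lambda|\ge ck^{-3/2}|\lambda|$, and $\sum_{\Lambda}|\int v\cdot e_\lambda|^2\le C\|v\|^2$ for all $v$.*

*Proof.* Write $\lambda=1/(\nu^2-1)$ and $Z=H_m^{(1)\prime}(k)/H_m^{(1)}(k)$. Suppose that

$$J_m'(k\nu)=\nu ZJ_m(k\nu).\tag{4.1}$$

In polar coordinates define

$$f_\lambda=\frac{J_m(k\nu|x|)e^{-im\theta}}{\nu^2J_m(k\nu)},\qquad e_\lambda=k^{-1}\operatorname{rot}f_\lambda.$$

On the unit circle, $\nu^2f_\lambda=e^{-im\theta}$ and $\partial_rf_\lambda=kZe^{-im\theta}$. So $e_\lambda$ extends to a source-free outgoing field for the permittivity $\nu^2$. This means that $Ge_\lambda=\lambda e_\lambda$.

*The eigenvalue equation.* Fix a closed rectangle $U$ in the open right half-plane that contains $1$ and $\varepsilon_0^{\pm1/2}$ in its interior and is symmetric about the real axis. Take $\mu=m/k\in[\mu_0,2\mu_0]$ with $\mu_0$ small. Uniformly in a neighbourhood of $U$, Debye's formulas [16] read

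$$H_m^{(1,2)}(k\nu)=\Big(\frac2{\pi k}\Big)^{1/2}(\nu^2-\mu^2)^{-1/4}e^{\pm i(k\phi-\pi/4)}(1+O(k^{-1})),$$

where $\phi=\sqrt{\nu^2-\mu^2}-\mu\arccos(\mu/\nu)$. They may be differentiated in $\nu$. In particular $Z=i\sqrt{1-\mu^2}+O(k^{-1})$.

Substituting $2J_m=H_m^{(1)}+H_m^{(2)}$ turns (4.1) into $e^{2i(k\phi-\pi/4)}\tilde\Gamma=1$. Here $\tilde\Gamma=\Gamma+O(k^{-1})$ is holomorphic in $\nu$, and $\Gamma$ is the Fresnel coefficient

$$\Gamma=\frac{\sqrt{\nu^2-\mu^2}-\nu^2\sqrt{1-\mu^2}}{\sqrt{\nu^2-\mu^2}+\nu^2\sqrt{1-\mu^2}}=\frac{(1-\nu^2)(\nu^2-\mu^2-\mu^2\nu^2)}{(\sqrt{\nu^2-\mu^2}+\nu^2\sqrt{1-\mu^2})^2}.$$

The function $\tilde\Gamma$ contains the factor $\nu^{-1}H_m^{(1)\prime}(k\nu)/H_m^{(1)}(k\nu)-Z$, which vanishes exactly at $\nu=1$. Dividing by $\nu-1$ and using the maximum principle gives $\tilde\Gamma=\Gamma(1+O(k^{-1}))$ on $U$. For small $\mu_0$ we also have

$$c|\nu-1|\le|\Gamma|\le1-c,\qquad \partial_\mu\log\Gamma=-2\mu/\nu+O(\mu^3).\tag{4.2}$$

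On each rectangle $U_\pm=U\cap\{\pm(\operatorname{Re}\nu-1)>k^{-5/6}\}$, the equation becomes

$$\Theta:=k\phi-\frac\pi4+\frac1{2i}\log\tilde\Gamma\in\pi\mathbb Z.$$

Let $\Lambda$ correspond to all these roots, for all $m\in[\mu_0k,2\mu_0k]$. Since $\partial_\nu\phi=(1-\mu^2/\nu^2)^{1/2}$, we have $|k^{-1}\partial_\nu\Theta-1|\le1/10$ on $U_\pm$. So $\Theta/k$ is bi-Lipschitz there, and the roots in one mode are $c/k$-separated. Furthermore,

$$\operatorname{Im}\Theta=\Xi+O(k^{-1}),\qquad \Xi(\nu,\mu):=k\operatorname{Im}\phi-\tfrac12\log|\Gamma|.$$

By (4.2), every root has $\operatorname{Im}\nu\le-c/k$.

*Proof of (a).* For real $\nu$ we have $|\operatorname{Im}\Theta|\le C\ell$, where $\ell=\log(2+1/|\nu-1|)$. A disc in $U_\pm$ with real centre $\nu$ and radius $t\ge C\ell/k$ therefore contains at least $ckt$ roots for each $m$. Sum over $m$ and use $|d\lambda/d\nu|\asymp|\lambda|^2$.

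*Proof of (b).* We have $\partial_\mu\phi=\arcsin(\mu/\nu)-\pi/2$, whose imaginary part is nonnegative for $\operatorname{Im}\nu\le0$. With (4.2) this gives $\partial_\mu\Xi\ge c$ there. Also $|\nabla_\nu\Xi|\le Ck$.

Hence two roots in the same rectangle $U_\pm$, at distance at most $t$, have orders that differ by at most $C(1+k^2t)$. Use this for $t\le1/k$, and the separation within each mode for $t\ge1/k$. It follows that every $\nu$-disc of radius $t$ contains at most $C(1+k^2t)$ roots. This proves (b), since $|\nu-\nu'|\le C|\lambda-\lambda'|/|\lambda\lambda'|$.

*Proof of (c).* The two values of $\lambda_1$ correspond to $\nu=\varepsilon_0^{\pm1/2}$. Near either of them, write $\nu=x-iy/k$. Then

$$\Xi=-y\,\partial_\nu\phi(x,\mu)-\tfrac12\log|\Gamma(x,\mu)|+O(k^{-1}).$$

The zero in $y$ of the leading expression is positive and strictly increasing in $\mu$. So for $(x,y)$ in a suitable fixed rectangle, $\Xi$ vanishes at some $\mu_*$ in a fixed compact subset of $(\mu_0,2\mu_0)$. For $|m-k\mu_*|\le\tau k$ we then have

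$$\operatorname{Im}\Theta=O(\tau),\qquad \operatorname{Re}\Theta=k\phi(x,m/k)+\text{const}+O(\tau).$$

The second derivative of $k\phi(x,m/k)$ in $m$ is comparable to $1/k$. Van der Corput's second derivative test [14] gives, for $j\ge1$,

$$\Big|\sum_me^{2ijk\phi(x,m/k)}\Big|\le C\big(\tau(jk)^{1/2}+(k/j)^{1/2}\big).$$

Apply the Erdős–Turán inequality [14] with $j\le k^{1/3}$. It shows that $k\phi/\pi$ lies in any prescribed arc of length $\tau$ modulo one for $2\tau^2k+O(k^{2/3})$ of these $m$.

Thus at least $c\tau^2k$ orders satisfy $\operatorname{dist}(\Theta,\pi\mathbb Z)\le C\tau$. Each of them gives a root within $C\tau/k$ of $\nu$. Rescaling $\tau$ by a constant and passing to $\lambda$ proves (c).

*Proof of (d).* Green's identity, the boundary values of $f_\lambda$ and the Wronskian give

$$\int b\cdot e_\lambda=\frac{2\pi i^m\lambda}{k}\big(J_m'(k)-ZJ_m(k)\big)=\frac{-4i^{m+1}\lambda}{k^2H_m^{(1)}(k)}.$$

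This proves the first assertion, because $|H^{(1)}_m(k)|\asymp k^{-1/2}$.

Different modes are orthogonal. Within one mode, put $\epsilon_j=\nu_j^2$. Green's identity gives

$$(e_j,e_l)=\frac{4\pi\operatorname{Im}Z}{k}\,\frac{-i}{\epsilon_j-\bar\epsilon_l}=\frac{4\pi\operatorname{Im}Z}{k}\int_0^\infty e^{-i\epsilon_jt}\,\overline{e^{-i\epsilon_lt}}\,dt.$$

A square of side $t$ in the lower half-plane with its top on the real axis contains no $\epsilon_j$ if $t<c/k$, and at most $Ckt$ of them otherwise. So $k^{-1}\sum_j\delta_{\epsilon_j}$ is a Carleson measure with a uniform constant. The dual form of Carleson's embedding theorem [8, Ch. II] gives $\|\sum c_je_j\|^2\le C\sum|c_j|^2$. Duality yields the second assertion. $\square$

### 4.3. Lower bounds

For later use we allow deflation. Fix a large constant $R_0$. For $R_0\le R\le\infty$, let $V_R$ be the span of the root vectors of $A$ whose eigenvalues have modulus greater than $R$. Put

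$$\Lambda_R=\{\lambda\in\Lambda:|1-\chi\lambda|\le R\}.$$

If $\tilde u\in\mathcal K_n(A,b)+V_R$, then modulo $V_R$,

$$u-\tilde u\equiv p(G)u,\qquad b-A\tilde u\equiv p(G)b,\qquad \deg p\le n,\quad p(\lambda_*)=1.$$

Since $G$ is symmetric, $\int v\cdot e_\lambda=0$ for $v\in V_R$ and $\lambda\in\Lambda_R$. Lemma 4.3(d) therefore gives

$$\|u-\tilde u\|^2\ge\frac c{k^3}\sum_{\Lambda_R}\frac{|p(\lambda)|^2}{|\lambda-\lambda_*|^2},\qquad \|b-A\tilde u\|^2\ge\frac c{k^3}\sum_{\Lambda_R}|p(\lambda)|^2.\tag{4.3}$$

**Proposition 4.4.** *There is $c_0>0$ such that the following holds. Let $k^{1/2}\le q\le k$, $1\le n\le c_0k^2$, $\deg p\le n$ and $p(\lambda_*)=1$. Then*

$$S^2:=\frac q{k^2}\sum_{\Lambda_R}\frac{|p(\lambda)|^2}{(1+q|\lambda-\lambda_0|)^2}\ge c\exp\Big(-\frac{Cn(n+k^2/R)}{k^2q}\Big).$$

*Proof.* Put $N=n+k^2/R$, which we may assume is at most $k^2$. By increasing $n$ if necessary, we may also assume $nN\ge k^2q$. For a small constant $\delta_0$, let

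$$L=\max\{1,\delta_0k^2/N\},\qquad \sigma=n/L.$$

Then $L\le k^{3/4}$, $\sigma\le n$ and $q\le\sigma\le CnN/k^2$. Each $\lambda\in\Lambda_R$ with $|\lambda|\le k$ satisfies $|p(\lambda)|\le k^CS$.

*Step 1: a growth bound.* We show that

$$|p|\le e^{C_1\sigma}S\quad\text{on }B(\lambda_0,1).\tag{4.4}$$

Define

$$\Psi(\lambda)=2n\log\big|1+(|\operatorname{Im}\lambda|+i\operatorname{Re}\lambda)/L\big|.$$

This function is nonnegative, $2\sigma$-Lipschitz, and harmonic off the real axis. Hence $|p|e^{-\Psi}$, which vanishes at infinity, attains its maximum $M_0$ at a real point $x_0$.

On $|\lambda|=L$ we have $|p|\le4^nM_0$. The maximum principle for $p(\lambda)/\lambda^n$ then gives $|p(x)|e^{-\Psi(x)}\le(4L/|x|)^nM_0$ for real $|x|\ge L$. So $|x_0|\le4L$. For every $w$,

$$|p|\le e^{12\sigma w}|p(x_0)|\quad\text{on }B(x_0,6w).$$

Suppose first that $|x_0|\le C_0$. Apply Lemma 2.1 with a fixed $w$ such that $B(x_0,w)\supset B(\lambda_0,1)$. By (b), the exceptional discs contain at most $C(n+\delta k^2)$ points of $\Lambda$. By (a), $B(\lambda_0,h)$ contains more points than this if $c_0$ and $\delta$ are small. Hence

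$$M_0\le e^{C\sigma}\max_{\Lambda\cap B(\lambda_0,h)}|p|.\tag{4.5}$$

Suppose next that $|x_0|>C_0$. Then $L=\delta_0k^2/N\le\delta_0R$. Take $w=C_0x_0^2(\log k)/k$. By (a), $B(x_0,w)$ contains at least $ck^2w/x_0^2$ points of $\Lambda$. For small $\delta_0$ they all belong to $\Lambda_R$. Moreover,

$$\sigma=nL/L^2\le16\delta_0k^2/x_0^2.$$

By (b), the exceptional discs of Lemma 2.1 contain at most $C(\delta_0+\delta)k^2w/x_0^2$ of these points. For small $\delta_0$ and $\delta$ one point remains, so $|p(x_0)|\le e^{C\sigma w}k^CS$. The weight absorbs this loss, because for large $k$,

$$\Psi(x_0)\ge c\sigma x_0^2/L\ge c\sigma x_0^2k^{-3/4}\ge C\sigma w.$$

In both cases $M_0\le e^{C\sigma}k^CS$. Since $\sigma\ge k^{1/2}$ and $\Psi\le C\sigma$ on $B(\lambda_0,1)$, we obtain (4.4).

*Step 2: localization.* Write $\lambda-\lambda_0=x+iy$. On the rectangle $|x|\le2h$, $|y|\le h$, put

$$\Psi_1=2C_1h^{-2}\sigma\,(x^2-y^2+2h|y|)+\log|1+q(|y|+ix)|,\qquad \Phi=\log|p|-\Psi_1.$$

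The function $\Psi_1$ is $C\sigma$-Lipschitz, is harmonic for $y\ne0$, and vanishes at $\lambda_0$. Thus $\Phi(\lambda_*)\ge-C\sigma/q$.

By (4.4), $\Phi\le\log S$ wherever $|x|\ge h$ or $|y|\ge h/2$. If $\max\Phi\le\log S$, the proposition follows. Otherwise the maximum is attained at a real point $\lambda_1$ with $|\lambda_1-\lambda_0|<h$.

Apply Lemma 2.1 to $p$ at $\lambda_1$, with $w=C_0/q$ and $E=C\sigma w$. The disc $B(\lambda_1,w)$ contains at least $ck^2w$ points of $\Lambda_R$. The exceptional discs contain at most $C(\sigma+\delta k^2)w$ of them, which is less than half if $c_0$ and $\delta$ are small. At the remaining points,

$$\Phi\ge\Phi(\lambda_1)-C\sigma/q\ge-C\sigma/q.$$

Since $e^{\Psi_1}\ge(1+q|\lambda-\lambda_0|)/2$, summing over these $ck^2/q$ points gives $S^2\ge ce^{-C\sigma/q}$. $\square$

**Theorem 4.5.** *For the cylinder and $1\le n\le c_0k^2$,*

$$\operatorname{dist}(u,\mathcal K_n(A,b))\ge c\,e^{-Cn^2/k^3}.$$

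*If the cylinder is non-resonant, then also*

$$\operatorname{dist}(u,\mathcal K_n(A,b))\le Ce^{-cn^2/k^3},\qquad \|u-u_n\|\le Ck\,e^{-cn^2/k^3}.$$

*If $a=0$, $\varepsilon_0>1$ and $k^{5/4}\le n\le k^{3/2}$, then*

$$c\,k^{1/2}/n\le\|b-Au_n\|\le C(k\log k)^{1/2}/n.$$

*Proof.* We have $|\lambda-\lambda_*|\le C(1+k|\lambda-\lambda_0|)/k$. For $q=k$, (4.3) therefore gives $\|u-\tilde u\|\ge cS$. Proposition 4.4 with $R=\infty$ proves the first assertion. The second follows from Theorem 4.1 and Lemma 3.1(iii).

For the third, take $q=n^2/k^2$. Then (4.3) gives $\|b-Au_n\|^2\ge cS^2/(kq)\ge ck/n^2$. The upper bound is Theorem 4.2. $\square$

The residual is thus a poor guide to the error. For a lossless cylinder with $\varepsilon_0>1$ it is $O(k^{-3/4}\log^{1/2}k)$ after $k^{5/4}$ steps. The error stays above a fixed constant for $k^{3/2}$ steps.

## 5. Preconditioning

### 5.1. Deflation

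Let $W$ be an orthonormal basis of $V_R$. The right preconditioner used in [19] is

$$P^{-1}=I+W\big((W^*AW)^{-1}-I\big)W^*.$$

It satisfies

$$I-AP^{-1}=K(I-WW^*).\tag{5.1}$$

Both $P^{-1}-I$ and $AP^{-1}-A$ have their range in $V_R$. The iterates of a Krylov method with this preconditioner therefore lie in $\mathcal K_n(A,b)+V_R$.

**Theorem 5.1.** *For the cylinder, let $R\ge R_0$ and $r=\dim V_R$. Then $r\le Ck^2/R$, and $r\ge ck^2/R$ if $R\le k^{3/4}$. For $1\le n\le c_0k^2$, put $E=n(n+k^2/R)/k^3$. Then*

$$\operatorname{dist}(u,\mathcal K_n(A,b)+V_R)\ge ce^{-CE}.$$

*If the cylinder is non-resonant, this distance is at most $Ce^{-cE}$. In that case preconditioned GMRES has a residual of at most $Cke^{-cE}$ after $n+1$ steps.*

*Proof.* The upper bound on $r$ follows from Lemma 3.2 and Jensen's formula. The lower bound follows from Lemma 4.3(a) with $x=CR$ and $w=x/C_0$. The lower bound on the distance follows from (4.3) and Proposition 4.4 with $q=k$.

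For the upper bounds, we show that every unit vector $v$ satisfies

$$\operatorname{dist}(v,A\mathcal K_n(A,v)+V_R)\le Ce^{-cn/(Rk)}.\tag{5.2}$$

Let $y$ be a unit vector orthogonal to this subspace, and put $\rho=1/(12R)$. We may assume $n\ge Ck\rho$, since otherwise (5.2) is trivial.

Split $v$ and $y$ into angular modes. The space $V_R$ is the sum of its modes, and it contains the ranges of the principal parts of $(I-zK)^{-1}$ in $B(0,6\rho)$. Hence each function

$$f_m(z)=\langle(I-zK)^{-1}v_m,y_m\rangle$$

is holomorphic there.

Lemmas 3.2 and 2.1 give $|f_m|\le Ce^{Ck\rho}\|v_m\|\|y_m\|$ on some circle with radius in $[\rho/2,\rho]$. By the maximum principle, this holds on $B(0,\rho/2)$. Summing over $m$, the function (3.2) is bounded by $Ce^{Ck\rho}$ on that disc.

It vanishes to order $n$ at zero, so it is at most $Ce^{-n}$ on $|z|=\rho/12$. Lemma 3.3 and $Q\le Ck$ prove (5.2).

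Together with Theorem 4.1, this improves the right side of (5.2) to $Ce^{-cE}$. Taking $v=u/\|u\|$ gives the bound on the distance.

Taking $v=b/\|b\|$ gives a polynomial $p$ of degree at most $n$, with $p(0)=1$ and $\operatorname{dist}(p(AP^{-1})b,V_R)\le Ce^{-cE}$. By (5.1), the residual polynomial $(1-t)p(t)$ gives the last assertion. $\square$

For a non-resonant cylinder and a fixed small error, the required dimension is thus

$$n\asymp\min\{k^{3/2},k^3/r\}.$$

Deflating fewer than $k^{3/2}$ eigenvalues does not change the order. With a fixed deflation radius, as in [19], we have $r\asymp k^2$, and the dimension falls by a factor of order $k^{1/2}$.

### 5.2. Regularization

The regularizer of [19] is $A'=I-\chi'G$ with $\chi'=1/\varepsilon-1$. Thus

$$A'A=\Pi(G),\qquad \Pi(\lambda)=(1-\chi'\lambda)(1-\chi\lambda).$$

Since $1/\chi+1/\chi'=-1$, we have $\Pi(-1-\lambda)=\Pi(\lambda)$. This symmetry folds the spectrum. The origin ends up in a channel of width $O(1/k)$ between two bands of eigenvalues.

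**Theorem 5.2.** *For each $\varepsilon_0$ there is $a_0>0$ such that the following holds for the cylinder with $0\le a\le a_0$. Let $V$ be spanned by root vectors of $A'A$ whose eigenvalues have modulus at least one. If $n\le k^2/\log^3k$, then*

$$\operatorname{dist}\big(u,\ \mathcal K_n(A'A,A'b)+V\big)\ge\frac{c}{k\log^2k}.$$

*Proof.* Put $\sigma=k^2/\log^3k$. For $\tilde u$ in the stated space, $u-\tilde u\equiv p(G)u$ modulo $V$, where $p$ is a polynomial in $\Pi$. Thus

$$\deg p\le2\sigma,\qquad p(\lambda_*)=1,\qquad p(-1-\lambda)=p(\lambda).$$

Choose $h$ so small that $|\Pi|<1$ on $B(\lambda_0,3h)$ and on $B(-1-\lambda_0,3h)$. Let $\tilde\Lambda$ consist of the points of $\Lambda$ in the first disc, together with the images under $\lambda\mapsto-1-\lambda$ of those in the second. As in (4.3),

$$\|u-\tilde u\|^2\ge ck^{-3}\sum_{\tilde\Lambda}|p(\lambda)|^2.\tag{5.3}$$

It suffices to find $c\tau^2k$ points of $\tilde\Lambda$ at which $|p|\ge c$.

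By (5.3) we may assume $|p|\le k$ on $\tilde\Lambda$. The argument for (4.5), with $L=1$, then gives $|p|\le e^{C_1\sigma}$ on $B(\lambda_0,1)$.

By Lemma 4.3(c), $\tilde\Lambda$ has one band above the real axis and one below it. For small $a_0$, the point $\lambda_*$ lies between them. Write $\lambda-\lambda_0=x+iy$, and set

$$M=4C_1/h^2,\qquad \beta=k(\log k)^{3/2},\qquad F(\lambda)=p(\lambda)e^{-M\sigma(\lambda-\lambda_0)^2}.$$

Let $\omega(y)$ be the continuous function that vanishes between the bands and grows outwards from their inner edges according to

$$|\omega'|=\min\{\beta(\omega+1),\ 2Mh\sigma\}.$$

The second term takes over within a distance $O(\beta^{-1}\log k)=o(1/k)$, hence inside each band. So $\omega$ is affine outside the bands, and $\omega\ge2Mh\sigma(|y|-C/k)$.

Consider $\Phi=\log|F|-\omega$ on the rectangle $|x|\le2h$, $|y|\le h$. Where $|x|\ge h$ or $|y|\ge h/2$,

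$$\Phi\le C_1\sigma-M\sigma(x^2+h|y|)+o(\sigma)\le-C_1\sigma/2.$$

On the other hand, $\Phi(\lambda_*)\ge-C\sigma/k^2\ge-1$. Since $\Phi$ is subharmonic outside the bands, it attains its maximum at a point $\lambda_1$ in one of them. Let $\omega_1$ be the value of $\omega$ there.

Take $w=\tau/k$, so that $\beta w=(\log k)^{-1/2}$. On $B(\lambda_1,6w)$ we have $|F|\le e^E|F(\lambda_1)|$, where

$$E=C\min\{(\log k)^{-1/2}(\omega_1+1),\ \sigma w\}.$$

Apply Lemma 2.1 with $\delta=\tau^2$. By Lemma 4.3(b), the number of points of $\tilde\Lambda$ in the exceptional discs is at most

$$C(\sigma w+\tau^2k^2w)=o(\tau^2k).$$

By Lemma 4.3(c), at least $c\tau^2k$ points of $\tilde\Lambda\cap B(\lambda_1,w)$ remain. At each of them, for large $k$,

$$\log|F|\ge\log|F(\lambda_1)|-CE\log\log k\ge\log|F(\lambda_1)|-\omega_1-1=\Phi(\lambda_1)-1\ge-2.$$

Finally, $|p|\ge c|F|$ at these points, because $\sigma y^2=O(\sigma/k^2)$. $\square$

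For a non-resonant cylinder, Theorem 4.5 shows that GMRES on the original equation reaches any error $k^{-s}$ in $O(k^{3/2}\log^{1/2}k)$ steps. For $a\le a_0$ and $s>1$, the regularized equation needs more than $k^2/\log^3k$ steps. This comparison is asymptotic. It does not contradict the gains measured in [19] with restarted GMRES on objects a few wavelengths across.

## 6. Conclusions

For a bounded passive contrast of constant phase, the iteration count is controlled by $(k^dQ)^{1/2}$, as long as this does not exceed $k^d$. The non-resonant circular cylinder attains this bound, with the complete convergence law $\exp(-\Theta(n^2/k^3))$ for the best approximation. On the same object, deflation obeys the sharp trade-off $n(n+r)\asymp k^3$ at a fixed small error.

The two stages of the preconditioner of [19] behave differently as $k$ grows. Deflation with a fixed radius lowers the count to order $k$. For small losses, the regularizer places eigenvalues on both sides of the origin and delays high accuracy until nearly $k^2$ steps, even after deflation.

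Lower bounds for general shapes, for three dimensions and for the collocation matrices of [19] remain open.
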